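# A Short Proof of Cryptanalytic Extraction for a Full Transformer Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Chen and Dong extract a Transformer block from bounded queries and last-token outputs. The block has two pre-RMSNorm layers, two residual connections, multi-head Attention, and a biased ReLU or bias-free SwiGLU feed-forward network (FFN). Their analysis consists of eight propositions joined by numerical fitting steps.

We give a short end-to-end proof of their recovery result, under weaker hypotheses and with queries of at most two tokens. One lemma based on Prony's method recovers both the SwiGLU neurons and the Attention value matrices. A Jacobian determinant that tends to 1 at infinity replaces paired inversion and continuation. The attack reaches any prescribed accuracy with a fixed number of queries. For almost every FFN output layer, this number is $O(m+Hd+d^2/H)$ in dimension $d$, with $H$ heads and FFN width $m$. For ReLU the count holds in expectation and depends on a margin; we show that no count in terms of the dimensions alone is possible.

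**Keywords:** Model extraction, Transformer, Multi-head Attention, SwiGLU, Prony's method

## 1 Introduction

An extraction attack reconstructs the weights of a network from its answers to chosen inputs. For ReLU networks, the points where the derivative jumps expose the neurons [CJM20]. In a Transformer block, two unknown sublayers are composed through normalization and only their joint output is visible.

**Previous work.** Bhattamishra et al. [BSHK26] recover one Attention head from short queries. Wang et al. [WLW+26] and Kim and Kim [KK26] separate several heads by rational interpolation on repeated tokens. Shi and Fu [SF26] extract an isolated gated FFN. Attacks on several blocks appear in [LMC+26, TW26].

Konda [Kon26] proves identifiability of LLaMA-style decoders of any depth, using residues of an expansion at large input norm. That proof also treats heads and neurons as objects of one kind. It does not cover biases, query counts or stability.

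The closest work is that of Zheng, Chen and Dong [ZCD26], whose result we reprove. They state no single theorem. We take their main theorem to be that the extraction goal of their Section 2.2 is attained at the query cost of their Section 5.6. Their propositions justify individual steps, while the success of the intervening nonconvex fits is checked by experiment. We know of no earlier end-to-end proof.

**Our setting and challenges.** We keep the model and oracle of [ZCD26]. A proof must isolate the FFN, undo it to see the Attention output, and split each sublayer into its units. It must also avoid measuring one Jacobian per neuron, since $md$ queries would exceed the budget.

**Table 1.** The two arguments, step by step.

| Step | [ZCD26] | This paper |
|---|---|---|
| Aggregate map, ReLU | Fixed-point iteration (Prop. 1) | Three Taylor coefficients |
| ReLU FFN | Wider fit, merging, refinement (Prop. 2) | Kinks on segments |
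| SwiGLU FFN | Wider fit, Hessian subspace, rank-one search (Prop. 3) | Lemma 5 |
| Attention outputs | Paired queries, continuation (Prop. 8) | One determinant (Lemma 7) |
| Value matrices | Joint diagonalization, isolation, matching, stitching (Props. 4–6) | Lemma 5 again |
| Score matrices | Low-rank reconstruction (Prop. 7) | The same idea |
| Joint refinement | Gauss–Newton | Not needed |

**Our approach and contributions.**

- **One lemma for heads and gated neurons.** Two-token Attention and the odd part of SwiGLU are both sums of tanh gates times linear maps. Their Taylor coefficients on one line form a Prony system. All remaining unknowns then satisfy linear equations with the same labels, so heads never have to be matched.
- **Inversion without hypotheses.** The residual connection makes the FFN sublayer locally invertible almost everywhere, whatever its weights.
- **A proved FFN query count.** Once the output directions are known, each vector answer gives $d$ linear equations for the input weights.

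From [ZCD26] we take the order of the stages, the zero-token and one-token queries, the two-token identity, and the low-rank score reconstruction. The odd–even splitting of SwiGLU is from [SF26]. Finding kinks on lines, intersecting tangents and reading Jacobian jumps are established techniques [JCB+20, CJM20, CKM21, DG21, ACF+26]. Prony's method and its confluent Vandermonde linearization are classical; see [BY11]. We prove each of these steps where we use it.

The FP64, FP32, FP16 and BF16 accuracies in [ZCD26] are experimental findings, and we do not reproduce them. Our attack tolerates oracle errors, but it uses high-order differences and needs far more precision than those formats offer. We count queries and do not bound offline time.

**Organization.** Section 2 states the theorem. Sections 3 and 4 treat the two FFN families. Section 5 recovers the heads and completes the proof. Appendix A discusses the ReLU margin.

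## 2 Preliminaries

Tokens are row vectors, and $e_i$ is the $i$-th standard row vector. Random vectors are independent and have densities. We use the implicit function theorem, Hermite interpolation, and three standard facts:

- the zero set of a nonzero real-analytic function on $\mathbb R^n$ is null;
- the boundary of a semialgebraic set is null;
- a closed ball does not retract onto its boundary.

### 2.1 The Block and Its Effective Parameters

For public $\epsilon_1,\epsilon_2>0$, let $\mathcal N_i(x)=x/\sqrt{\epsilon_i+\|x\|^2/d}$. This is a Lipschitz analytic diffeomorphism from $\mathbb R^d$ onto the open ball of radius $\sqrt d$. For $X=[x_1,\dots,x_\ell]$, let $U$ have rows $u_i=\mathcal N_1(x_i)$. With the normalization gains absorbed into the weights, the block is

$$
z(X)=x_\ell+\sum_{h=1}^H\operatorname{softmax}(u_\ell S_hU^\top)\,UC_h,\qquad
\mathcal F(X)=\Psi(z(X)),\qquad
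\Psi(z)=z+\mathcal G(\mathcal N_2(z)).
$$

The $d\times d$ matrices $S_h,C_h$ have rank at most $r=d/H$. The FFN is one of

$$
\begin{aligned}
\mathcal G(w)&=c+\sum_{j=1}^m\operatorname{ReLU}(f_j(w))\,o_j,& f_j(w)&=wa_j+\beta_j,\\
\mathcal G(w)&=\sum_{j=1}^m\operatorname{SiLU}(wa_j)\,wP_j,& P_j&=b_jo_j .
\end{aligned}
$$

Here $a_j,b_j$ are nonzero columns, $o_j$ is a nonzero row, and $\operatorname{SiLU}(s)=\frac s2+\frac s2\tanh\frac s2$.

The *effective parameters* are the pairs $(S_h,C_h)$, together with either $c$ and the triples $(a_j,\beta_j,o_j)$, or the pairs $(a_j,P_j)$. They are taken up to permutations of heads and neurons and positive rescaling of ReLU neurons.

Put $M=\sum_hC_h$. A single token receives weight 1 in every head, so

$$z([x])=\zeta(x):=x+\mathcal N_1(x)M .$$

### 2.2 Threat Model and Main Theorem

The attacker knows the architecture and may query $\mathcal F$ on sequences of tokens of norm at most $R>0$. One-token queries reach the compact semialgebraic set of FFN inputs

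$$\mathcal R=\{\mathcal N_2(\zeta(x)):\|x\|\le R\}.$$

A block is *non-degenerate* if it satisfies (A) and the appropriate one of (R) and (S).

- **(A)** Each $S_h$ is nonzero, $S_h\ne\pm S_g$ for $h\ne g$, and $wC_1,\dots,wC_H$ are linearly independent for some $w$.
- **(R)** The hyperplanes $f_j=0$ are distinct and meet the interior of $\mathcal R$. The $2^m$ subset sums of the matrices $a_jo_j$ are distinct.
- **(S)** We have $a_j\ne\pm a_k$ for $j\ne k$, and the quadratic maps $w\mapsto(wa_j)\,wP_j$ are linearly independent.

Condition (A) follows from the rank hypotheses of [ZCD26, Prop. 4]. Condition (S) follows from those of their Proposition 3 and their sign recovery. Condition (R) is the hypothesis of their Section 3, where reachability refers to the one-token queries used in their FFN stage. Remark 9 covers the wider reading.

For ReLU we use a *random segment*. Fix $\omega>0$, and draw $p,p'$ from $N(0,\omega^2I)$ until $[p,p']\subseteq\mathcal R$. Put $v=p'-p$ and define $t_j$ by $f_j(p+t_jv)=0$. The network is *$\kappa$-spread* if

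$$\Pr(0<t_j<1)\ge1/\kappa,\qquad \Pr(|t_j-t_k|\le s)\le\kappa s\qquad(j\ne k,\ s>0).$$

This condition enters only the query count.

**Theorem 1 (Extraction).** *Let $K=4\max(m,H)+2$. There is a randomized attack with a step parameter $\delta$, using permitted queries of one or two tokens, with the following properties for every non-degenerate block.*

1. *Almost surely, for all sufficiently small $\delta$, it returns the effective parameters with error $O(\delta)$. This holds even if each answer has an error of up to $\delta^{K^3}$.*
2. *For these $\delta$, the number of queries is finite and independent of $\delta$. It equals $O(Hd+d^2/H)+Q_{\rm FFN}$.*
3. *For almost every $(o_1,\dots,o_m)$, with the other parameters fixed, $Q_{\rm FFN}=O(m+d)$ for SwiGLU, and $\mathbb E\,Q_{\rm FFN}=O(\kappa^{3/2}m+\kappa d\log 2m)$ for $\kappa$-spread ReLU. The total is then $O(m+Hd+d^2/H)$, in expectation and for bounded $\kappa$ in the ReLU case.*

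*In particular, two non-degenerate blocks of the same architecture that agree on these queries have exactly the same effective parameters.*

The constants in the query counts are absolute. The constant in $O(\delta)$ and the threshold for $\delta$ depend on the block and on the random choices.

### 2.3 From Taylor Coefficients to Queries

The attack recovers $M$, then $\mathcal G$, then the heads. We describe each stage as an exact procedure made of finitely many operations of three kinds. Suppose that a stage uses step $\eta$ and receives function values with error $O(\eta^K)$. The operations are then carried out as follows.

1. *Read Taylor coefficients of total order below $K$.* For smooth $\varphi$, forward differences satisfy
$$\eta^{-a-b}\Delta_s^a\Delta_t^b\varphi(0,0)=\partial_s^a\partial_t^b\varphi(0,0)+O(\eta).$$
The errors in the values add $O(\eta^{K-a-b})=O(\eta)$. All coefficients with $a\le A$ and $b\le B$ together cost $(A+1)(B+1)$ values. One-sided smoothness suffices.
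2. *Apply a map that is Lipschitz near the true argument.* This keeps the error $O(\eta)$. Examples are taking simple roots and solving a system of full column rank by least squares.
3. *Decide whether a number is negative, zero or positive.* Treat estimates of absolute value below $\sqrt\eta$ as zero. For small $\eta$ the decision is correct. This also decides equalities and ranks.

By induction on the operations, for small $\eta$ the stage takes the same branches as the exact procedure and has output error $O(\eta)$. We give stage $i$ the step $\delta_i=\delta^{K^{3-i}}$, so that $\delta_{i-1}=\delta_i^K$. Stage 1 receives oracle answers with error $\delta_0$. Lemma 2 and Section 5.1 supply values with errors $O(\delta_1)$ and $O(\delta_2)$ to the next two stages.

**Lemma 2 (FFN observations).** *The set $\mathcal R$ contains a ball about $0$. Given $M$ with error $O(\delta_1)$, one query gives $\mathcal G(w)$ with error $O(\delta_1)$, uniformly for $w\in\mathcal R$.*

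*Proof.* Choose $0<\rho\le R$ such that $T=I+M/\sqrt{\epsilon_1+\rho^2/d}$ is invertible. The map $x\mapsto\zeta(x)T^{-1}$ fixes the sphere $\|x\|=\rho$ pointwise. The image of the enclosed ball therefore contains that ball, since projecting from a missed point would give a retraction. Applying $T$ and $\mathcal N_2$ proves the first claim.

Let $\hat\zeta$ be computed from the estimate of $M$. Then $\hat\zeta-\zeta=O(\delta_1)$ uniformly. Choose $\|x\|\le R$ to minimize $\|\mathcal N_2(\hat\zeta(x))-w\|$. Then $\mathcal N_2(\zeta(x))=w+O(\delta_1)$. Since $\mathcal G$ is Lipschitz on $\mathcal R$, we get $\mathcal F([x])-\hat\zeta(x)=\mathcal G(w)+O(\delta_1)$. ∎

The same minimization gives $\operatorname{dist}(w,\mathcal R)$ with uniform error $O(\delta_1)$. Testing whether a segment lies in $\mathcal R$ is thus a decision of the third kind, and costs no queries.

## 3 Recovering the Aggregate Map and FFN in the ReLU Case

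### 3.1 Recovering the Aggregate Map

A zero last token makes every score vanish. Hence, for small $t\ge0$,

$$y(t):=\mathcal F([\mathcal N_1^{-1}(2te_i),0])=\Psi(tk),\qquad k=e_iM. \tag{1}$$

**Proposition 3.** *For every ReLU block, $M$ is recovered with $6d$ queries.*

*Proof.* The map $\mathcal G$ is affine on an initial piece of the ray through $k$. With $\rho=\|k\|^2/(d\epsilon_2)$, it follows that

$$y(t)=\mathcal G(0)+tk+t(1+\rho t^2)^{-1/2}g$$

for a vector $g$, which is zero if $k=0$. The coefficients of $t,t^3,t^5$ are

$$y_1=k+g,\qquad y_3=-\tfrac12\rho g,\qquad y_5=\tfrac38\rho^2g .$$

If $y_3=0$, then $g=0$ and $k=y_1$. Otherwise $y_5=-\frac34\rho y_3$ determines $\rho$, and $k=y_1+2y_3/\rho$. Each row of $M$ costs six values. ∎

### 3.2 Recovering the ReLU Network

**Proposition 4.** *Under (R), the FFN parameters are almost surely recovered from finitely many values of $\mathcal G$ on $\mathcal R$. If the network is $\kappa$-spread and any $\min(m,d)$ of the $o_j$ are independent, the expected number is $O(\kappa^{3/2}m+\kappa d\log2m)$.*

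*Proof.* Write

$$\mathcal G=\tfrac12\sum_j|f_j|\,o_j+\Bigl(c+\tfrac12\sum_jf_j\,o_j\Bigr).$$

We find the terms $\frac12|f_j|o_j$ in rounds. Let $g$ be $\mathcal G$ minus the terms already found. Their values and derivatives are subtracted by formula.

Each round draws a fresh random segment. Its endpoints have a joint density, so almost surely:

- all $va_j$ are nonzero, and the $t_j$ are distinct and not dyadic;
- $p+tv$ is interior to $\mathcal R$ for every dyadic $t\in[0,1]$;
- $v\sum_j\sigma_ja_jo_j\ne0$ for every nonzero $\sigma\in\{0,\pm1\}^m$, by (R).

Put $\tilde f_j=f_j/(va_j)$, with linear part $\tilde a_j$, and put $\tilde o_j=|va_j|\,o_j$. Then $|\tilde f_j|\tilde o_j=|f_j|o_j$ and $\tilde f_j(p+tv)=t-t_j$. The slope of $t\mapsto g(p+tv)$ jumps by $\tilde o_j$ at the kink $t_j$ of each unknown neuron. By the third property, two slopes are equal exactly when no kink lies between them.

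*Locating the kinks.* Starting with $[0,1]$, read the tangent lines at both ends of the current interval.

- If the slopes agree, discard the interval.
- Otherwise, suppose the tangents meet at an interior parameter $\tau$, and the left and right slopes at $\tau$ equal the slopes at the respective ends. Then $\tau$ is the only kink. Record $t_j=\tau$ and the jump $\tilde o_j$.
- In every other case, halve the interval and recurse.

An interval with exactly one kink passes the second test. So only intervals with at least two kinks are halved, and the search ends. Each interval costs $O(1)$ values. With step $\eta$, the one-sided slopes are read at distance $\sqrt\eta$ from the estimate of $\tau$. For small $\eta$ these points lie in the two linear pieces adjacent to $\tau$, because all positions have error $O(\eta)$.

*Recovering the hyperplanes.* Split the ordered kinks greedily into consecutive groups whose vectors $\tilde o_j$ are independent. Read the Jacobian of $g$ at the two outer ends of each group's recorded intervals, using $2(d+1)$ values. The difference is $\sum\tilde a_j\tilde o_j$, summed over the group. By independence, it determines each $\tilde a_j$. The equation $\tilde f_j(p)=-t_j$ then gives the bias.

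Each hyperplane meets the interior of $\mathcal R$, so each round crosses it with a fixed positive probability. Almost surely all $m$ terms are found after finitely many rounds.

*Determining the signs.* Now $g=c+\frac12\sum_j\sigma_j\tilde f_j\tilde o_j$, where neuron $j$ is $\operatorname{ReLU}(\sigma_j\tilde f_j)\tilde o_j$ and $\sigma_j=\pm1$. By (R), the Jacobian of $g$ determines $\sigma$. One value then gives $c$.

*Counting.* Consider a round with $n\ge1$ unknown neurons. There are at most $\lceil n/d\rceil$ groups, which cost $O(n+d)$ values. The expected number of intervals halved at depth $i$ is at most $\min(2^i,\kappa n^2 2^{-i})$. The sum over $i$ is $O(\sqrt\kappa\,n)$.

After $k$ rounds, $\mathbb E\,n\le m(1-1/\kappa)^k$. These expectations sum to at most $\kappa m$. The expected number of rounds is at most $\sum_{k\ge0}\min(1,me^{-k/\kappa})=O(\kappa\log2m)$. The bound follows. ∎

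## 4 Recovering the Aggregate Map and FFN in the SwiGLU Case

### 4.1 Recovering the Aggregate Map

For SwiGLU, $\mathcal G(w)=O(\|w\|^2)$. Equation (1) therefore gives $y'(0)=e_iM$, and $M$ costs $2d$ queries.

### 4.2 Recovering a Sum of Gated Linear Maps

Fix $\nu\in\{0,1\}$ and consider

$$f(w)=\sum_{j=1}^n(wa_j)^\nu\tanh(wa_j)\,wP_j. \tag{2}$$

The *flip* $(a_j,P_j)\mapsto(-a_j,(-1)^{\nu+1}P_j)$ leaves $f$ unchanged.

**Lemma 5 (Gated sums).** *Suppose the columns $a_j$ and the $d\times d$ matrices $P_j$ are nonzero, and $a_j\ne\pm a_k$ for $j\ne k$. Almost surely, the pairs $(a_j,P_j)$ are recovered up to order and flips from $O(nd)$ values of $f$ near $0$, using Taylor coefficients of order at most $4n+1$.*

*If the $P_j=b_jo_j$ are known to have rank one, then $O(n+d)$ values suffice for almost every $(o_1,\dots,o_n)$.*

*Proof.* Write $\tanh s=\sum_{k\ge1}c_ks^{2k-1}$. Every $c_k$ is nonzero, because $\tan'=1+\tan^2$ makes all odd coefficients of $\tan$ positive. The part of $f$ of degree $2k+\nu$ is $c_k\mu_k$, where

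$$\mu_k(w)=\sum_j(wa_j)^{2k-1+\nu}\,wP_j .$$

Choose $v$ at random, and put $\alpha_j=va_j$, $\lambda_j=\alpha_j^2$ and $y_j=vP_j$. Almost surely the $\lambda_j$ are positive and distinct, and the $y_j$ are nonzero. After flips we may assume $\alpha_j>0$.

*Along the line.* From $4n+2$ values of $f(tv)$, read

$$\mu_k(v)=\sum_j\lambda_j^k\,\alpha_j^{\nu-1}y_j\qquad(1\le k\le2n).$$

For a monic polynomial $\pi(s)=\sum_{l=0}^n\pi_ls^l$,

$$\sum_{l=0}^n\pi_l\,\mu_{k+l}(v)=\sum_j\lambda_j^k\,\pi(\lambda_j)\,\alpha_j^{\nu-1}y_j .$$

The Vandermonde matrix $(\lambda_j^k)_{1\le j,k\le n}$ is invertible. Hence these sums vanish for $k=1,\dots,n$ exactly when $\pi=\prod_j(s-\lambda_j)$. We obtain $\pi$ as the unique solution of a linear system, the $\lambda_j$ as its roots, and the $y_j$ by a Vandermonde solve.

*Across the line.* The coefficient of $s\,t^{2k-1+\nu}$ in $f(tv+se_i)$ is $c_k$ times

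$$\partial_i\mu_k(v)=\sum_j\lambda_j^k\,\alpha_j^{\nu-1}\Bigl(\frac{2k-1+\nu}{\alpha_j}\,a_j[i]\,y_j+P_j[i,\cdot]\Bigr). \tag{3}$$

These equations are linear in the unknowns $a_j[i]$ and $P_j[i,\cdot]$. Reading them for $k\le L$ and all $i$ costs $O(Ld)$ values.

The $2n$ sequences $(\lambda_j^k)_k$ and $(k\lambda_j^k)_k$, with $1\le k\le2n$, are independent. Indeed, a polynomial of degree at most $2n$ that vanishes at $0$ can take arbitrary values and first derivatives at the $\lambda_j$. For $L=2n$, the coefficients of $k\lambda_j^k$ in (3) therefore determine the $a_j[i]$. The coefficients of $\lambda_j^k$ then determine the rows $P_j[i,\cdot]$. This proves the first claim.

*Rank one.* Substitute $P_j[i,\cdot]=\xi_jy_j$, so that (3) has $2n$ scalar unknowns. Take $L=2\lceil n/d\rceil$. The system has full column rank exactly when the $2n$ vectors

$$(\lambda_j^ko_j)_{k\le L},\qquad(k\lambda_j^ko_j)_{k\le L}$$

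are independent. They are independent if the $o_j$ are standard basis vectors, each used at most $L/2$ times: apply the preceding paragraph in each coordinate. Thus some maximal minor is a nonzero polynomial in $(v,o_1,\dots,o_n)$. By Fubini's theorem, for almost every $(o_j)$ it is nonzero for almost every $v$.

We use this $L$ when the rank is full, at cost $O(n+d)$, and use $L=2n$ otherwise. ∎

### 4.3 Recovering the SwiGLU Network

**Proposition 6.** *Under (S), the pairs $(a_j,P_j)$ are almost surely recovered from $O(md)$ values of $\mathcal G$ near $0$. For almost every $(o_j)$, $O(m+d)$ values suffice.*

*Proof.* The odd part $\frac12(\mathcal G(w)-\mathcal G(-w))$ has the form (2), with $\nu=1$ and gates $a_j/2$. Lemma 5 gives $P_j$ and $\tilde a_j=\sigma_ja_j$, with unknown signs $\sigma_j$.

The coefficient of $t^2$ in $\mathcal G(tw)$ is $\frac12\sum_j\sigma_j(w\tilde a_j)\,wP_j$. Read it at $m$ random points $w$ to obtain a linear system for $\sigma$. By (S), any nonzero vector in the current kernel defines a nonzero quadratic map, which almost surely does not vanish at the next point. Each point thus lowers the dimension of a nonzero kernel. After $m$ points, $\sigma$ is determined. ∎

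## 5 Recovering Multi-Head Attention

### 5.1 Undoing the FFN Sublayer

**Lemma 7 (Local inversion).** *For either FFN and almost every $x$, the map $\Psi$ is analytic near $\zeta(x)$ and has an invertible Jacobian there.*

*Proof.* Let $g:\mathbb R^d\to\mathbb R^d$ be analytic. The Jacobian determinant of $y\mapsto y+g(\mathcal N_i(y))$ is analytic. It tends to 1 at infinity, since $\mathcal N_i$ is bounded and $\|D\mathcal N_i(y)\|\le\sqrt d/\|y\|$. Its zero set is therefore null.

Apply this to the SwiGLU map, or to each of the finitely many affine pieces of the ReLU map. In the latter case the sets $f_j\circ\mathcal N_2=0$ are also null. So $\Psi$ is analytic with invertible Jacobian outside a null set $B$.

Applied to $g(u)=uM$, the same observation shows that $\zeta$ is a local diffeomorphism almost everywhere. Hence $\zeta^{-1}(B)$ is null. ∎

Choose $x$ at random with $\|x\|<R$, and put $q=\mathcal N_1(x)$. For small $w$, the query $X=[\mathcal N_1^{-1}(q+2w),x]$ is permitted. In head $h$ the two scores differ by $2qS_hw^\top$, so the first token has weight $\frac12(1+\tanh(qS_hw^\top))$. Therefore

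$$z(X)=\zeta(x)+wM+\mathcal Z_q(w),\qquad \mathcal Z_q(w)=\sum_{h=1}^H\tanh(qS_hw^\top)\,wC_h. \tag{4}$$

By Lemma 7, for small $w$ the vector $z(X)$ is the solution of $\Psi(z)=\mathcal F(X)$ nearest to $\zeta(x)$. Near $\zeta(x)$, the map $\Psi$ is smooth jointly in $z$ and the FFN parameters; for ReLU, the activation pattern is locally constant. By the implicit function theorem, this solution is Lipschitz in the answer and in those parameters.

Thus, once the FFN is known with error $O(\delta_2)$, one query gives $\mathcal Z_q(w)$ with error $O(\delta_2)$, uniformly for small $w$.

### 5.2 Recovering the Value and Score Matrices

**Proposition 8.** *Under (A), and given $M$ and $\mathcal G$, the pairs $(S_h,C_h)$ are almost surely recovered with $O(Hd+rd)$ queries.*

*Proof.* The function $\mathcal Z_q$ has the form (2), with $\nu=0$, gates $(qS_h)^\top$ and matrices $C_h$. By (A), the hypotheses of Lemma 5 hold almost surely. We obtain $\tilde C_h=\pm C_h$ with $O(Hd)$ queries. These matrices are independent, so the equation $M=\sum_h\sigma_h\tilde C_h$ fixes the signs.

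Next draw $q_1,\dots,q_d$ as in Section 5.1, and draw $w_1,\dots,w_d$ at random. Stack them as the rows of $Q$ and $W$, and put $T_h=QS_hW^\top$. The coefficient of $t^2$ in $\mathcal Z_{q_i}(tw_j)$ is

$$\sum_hT_h[i,j]\;w_jC_h .$$

By (A), the known vectors $w_jC_1,\dots,w_jC_H$ are almost surely independent. Three queries therefore give the $(i,j)$ entry of every $T_h$. Read the first $r$ rows and columns, using at most $6rd$ queries.

Let $\rho=\operatorname{rank}S_h\le r$ and $I=\{1,\dots,\rho\}$. The minor $\det T_h[I,I]$ is a nonzero polynomial in $(Q,W)$, while all larger minors vanish. Almost surely the measured entries thus reveal $\rho$. Since the Schur complement of $T_h[I,I]$ is zero,

$$T_h=T_h[\cdot,I]\;T_h[I,I]^{-1}\;T_h[I,\cdot].$$

Finally $Q$ and $W$ are almost surely invertible, and $S_h=Q^{-1}T_hW^{-\top}$. ∎

### 5.3 End-to-End Correctness and Query Count

*Proof of Theorem 1.* Stage 1 recovers $M$ with error $O(\delta_1)$ and $O(d)$ queries, by Proposition 3 or Section 4.1. Stage 2 recovers the FFN with error $O(\delta_2)$, by Lemma 2 and Proposition 4 or 6. Stage 3 recovers the heads with error $O(\delta_3)=O(\delta)$ and $O(Hd+d^2/H)$ queries, by Proposition 8.

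Every Taylor coefficient used has order below $K$, so Section 2.3 applies to all three stages. For small $\delta$ the attack follows the branches of the exact procedure, and its query count does not depend on $\delta$. This proves parts 1 and 2.

For almost every $(o_j)$, any $\min(m,d)$ of these vectors are independent. Propositions 4 and 6 therefore give the bounds on $Q_{\rm FFN}$. The total in part 3 follows from

$$d\log2m\le2m+d\log d,\qquad d\log d\le d^{3/2}\le Hd+d^2/H .$$

Finally, run the attack on two blocks that give the same answers, with the same random choices. The outputs coincide, and as $\delta\to0$ they converge to the effective parameters of each block. ∎

**Remark 9.** Identifiability also holds if (R) only asks the hyperplanes to meet the interior of the set reached by all permitted sequences. Two blocks that agree on those sequences have the same $M$ by Proposition 3, and hence the same $\mathcal G$ on $\mathcal R$. Section 5 uses $\Psi$ only near $\zeta(x)$. For almost every $x$, one-token queries cover such a neighborhood, so the heads agree. The two FFNs then agree on the whole reachable set, and the proof of Proposition 4 applies in its interior.

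## 6 Conclusion

A full Transformer block can be extracted from one-token and two-token queries by an elementary argument. Prony's method separates both the heads and the SwiGLU neurons, a kink search separates the ReLU neurons, and the residual connection supplies the inverse that links the sublayers. No network is trained, and no Hessian-kernel, stitching or continuation hypothesis is needed.

**Future work.** Our error tolerance is only qualitative. A proof that explains the accuracy observed in [ZCD26] in 16-bit arithmetic would need bounds on conditioning that we do not provide.

## Appendix A. The Margin in the ReLU Query Count

The FFN count in [ZCD26] is a sampling schedule and carries no margin. This appendix explains why a guarantee needs one. It is not used in the proof of Theorem 1.

**No bound in the dimensions alone.** Take $d=2$, $H=m=1$ and $S_1=C_1=I$. Then $\mathcal R$ is a disc. By the triangle inequality, it contains the FFN input of every permitted sequence, of any length.

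Choose $N$ disjoint caps of this disc, and let $\mathcal G_i$ be a neuron active only on cap $i$, with $c=0$ and any nonzero output vector. All $N$ blocks are non-degenerate. Fix the random choices of an attack that makes at most $Q$ queries. Against $\mathcal G=0$ it visits at most $Q$ caps, so it returns the same output on at least $N-Q$ of the blocks. For some $i$, it therefore identifies the correct cap with probability at most $(Q+1)/N$. Since $N$ is arbitrary, no fixed $Q$ suffices. Markov's inequality extends this to expected query counts.

**A dimension-free bound on $\kappa$.** Normalize $\|a_j\|=1$. Suppose that

- $\mathcal R$ contains the ball of radius $3\omega\sqrt d$ about $0$;
- $|\beta_j|\le B\omega$ for all $j$, and $d\ge(B+1)^2$;
- $|a_j^\top a_k|\le\frac12$ for $j\ne k$.

Then $\kappa$ can be taken to depend only on $B$.

To prove this, first draw $p,p'$ without rejection. Consider the event that $pa_j$ and $-p'a_j$ lie in $(B\omega,(B+1)\omega)$, and that both components orthogonal to $a_j$ have norm at most $2\omega\sqrt d$. By independence and Markov's inequality, its probability is at least some $c_B>0$. On this event the segment is accepted and crosses hyperplane $j$. So both the acceptance probability and the conditional crossing probability are at least $c_B$.

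The midpoint $\bar p$ is independent of $v$, and $t_j=\frac12-f_j(\bar p)/(va_j)$. Given $v$ and $f_k(\bar p)$, the variable $f_j(\bar p)$ is Gaussian with variance at least $3\omega^2/8$, so its density is at most $1/\omega$. Hence

$$\Pr(|t_j-t_k|\le s)\le 2s\,\mathbb E|va_j|/\omega\le3s .$$

Conditioning on acceptance multiplies this by at most $1/c_B$. Thus $\kappa=3/c_B$ suffices.
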